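# An Iterative Toeplitz Geometric Mean Decomposition for MIMO Channels and a Two-Spectra Theorem for Finite-Rank Hankel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric mean decomposition (GMD) makes the main diagonal of a triangularized channel constant. This paper presents an iterative algorithm that makes every diagonal constant, so that the triangular factor is a real Toeplitz matrix. For any channel with distinct nonzero singular values, the algorithm is proved to converge in exact arithmetic from every strictly interlacing initialization. The convergence is geometric for almost every list of singular values. Repeated singular values are handled by perturbation. Thus every multiple-input-multiple-output (MIMO) channel can be converted into one block of a scalar time-invariant channel with real taps. The same iteration solves a two-spectra inverse problem for real Hankel matrices at any lag $d$. The $K$ singular values of the matrix and the $K-d$ singular values of its $d$th shift can be prescribed together whenever they are simple and strictly $d$-interlace.

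## I. Introduction

When both ends of a MIMO link know the channel $\mathbf H$, unitary processing can reduce it to a triangular matrix. The GMD [1], [2] makes all diagonal entries of this matrix equal to the geometric mean $\bar\sigma$ of the nonzero singular values. With decision feedback or Tomlinson–Harashima precoding, all streams then see the same signal-to-noise ratio [3], [4]. Other diagonals can be prescribed as well [5], [6]. These constructions do not make the remaining diagonals constant, so each stream generally has its own feedback filter.

Chen and Yang [7] sought a GMD algorithm with a regular structure. Their iterative GMD (IGMD) sweeps along the diagonal and replaces neighboring entries by means. Here we ask whether such local averaging can make the triangular factor itself regular. For $\mathbf H$ of rank $K$, we seek

$$
\mathbf H=\mathbf Q\mathbf T\mathbf S^{\mathrm H},\qquad
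\mathbf T=\begin{bmatrix}t_0&t_1&\cdots&t_{K-1}\\&t_0&\ddots&\vdots\\&&\ddots&t_1\\&&&t_0\end{bmatrix},\tag{1}
$$

where $\mathbf Q$ and $\mathbf S$ have orthonormal columns, the taps $t_j$ are real, and $t_0=\bar\sigma$. We call (1) a *Toeplitz GMD*.

Finding (1) is an inverse singular value problem with $K$ real unknowns and $K$ constraints. If complex taps are allowed, existence follows from a recent theorem on compressions of Blaschke products [8, Theorem 3.7.10]. The eigenvalue counterpart for real symmetric Toeplitz matrices was settled by Landau [9] with a nonconstructive degree argument, following work of Delsarte and Genin [10]. Numerical methods for that symmetric problem include [11], [12]. We know of no published algorithm for (1) with a convergence proof.

The problem is also an inverse problem for Hankel matrices. Megretskii, Peller and Treil [13] characterized the spectra of self-adjoint Hankel operators. Gérard and Grellier [14] showed that the spectra of a compact Hankel operator and of its shift by one step can be prescribed together, under strict interlacing. Problem (1) lies at the other extreme, since it requires the shift by $K$ steps to vanish.

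This paper lifts the IGMD from diagonal entries to polynomials. The resulting algorithm solves (1), and also the finite-rank two-spectra problem at every lag between these extremes. Its analysis uses a potential that increases at each stage and a resultant inequality that keeps the iterates away from degenerate configurations. The alternating signs are borrowed from Landau's regular matrices. Potentials on triangular arrays also encode Toeplitz matrices in work of Givental and Rietsch [15], [16], where the prescribed data are corner minors.

*Notations:* Bold letters denote matrices and vectors. Transpose and conjugate transpose are written $^{\mathrm T}$ and $^{\mathrm H}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $\varepsilon_i=(-1)^{i-1}$. For monic polynomials, $|\mathrm{Res}(A,B)|$ is the product of all distances from a zero of $A$ to a zero of $B$. Empty products equal $1$.

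## II. Proposed Iterative Toeplitz GMD Algorithm

The algorithm works on an array of positive numbers $x_{k,i}$, with $L\le k\le K$ and $1\le i\le k$. Rows $K$ and $L$ are held fixed. For the Toeplitz GMD, $L=0$ and row $0$ is empty. Row $k$ is then the current estimate of the singular values of the leading $k\times k$ block of $\mathbf T$.

The array is *admissible* if consecutive rows strictly interlace:

$$
x_{k+1,i}>x_{k,i}>x_{k+1,i+1}.\tag{2}
$$

To row $k$ we attach

$$
E_k(s)=\prod_{i=1}^k(s-\varepsilon_ix_{k,i}),\qquad
O_k(s)=\prod_{i=1}^k(s+\varepsilon_ix_{k,i}),\qquad
\tau_k=\sum_{i=1}^k\varepsilon_ix_{k,i}.
$$

**Initialization:** Let $\sigma_1>\cdots>\sigma_K>0$ be the nonzero singular values of $\mathbf H$. Set $x_{K,i}=\sigma_i$ and fill the other rows in any admissible way. For $L=0$, one may take $x_{k,i}=(x_{k+1,i}+x_{k+1,i+1})/2$.

**Iteration:** One iteration consists of the stages $k=L+1,\dots,K-1$, in this order. Stage $k$ replaces row $k$ by the positive zeros, in decreasing order, of

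$$
P=\tfrac12\left(E_{k+1}O_{k-1}+O_{k+1}E_{k-1}\right).\tag{3}
$$

Proposition 1 below shows that there are exactly $k$ such zeros and gives an isolating interval for each.

**Output for $L=0$:** After iteration $\ell$, let $\mathbf T^{[\ell]}$ be the upper triangular Toeplitz matrix with taps

$$
t_k=\tau_{k+1}-\tau_{k-1},\qquad 0\le k<K,\qquad \tau_0=\tau_{-1}=0.\tag{4}
$$

Take compact and full singular value decompositions, respectively, $\mathbf H=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathrm H}$ and $\mathbf T^{[\ell]}=\hat{\mathbf U}\hat{\boldsymbol\Sigma}\hat{\mathbf V}^{\mathrm T}$. Put $\mathbf Q=\mathbf U\hat{\mathbf U}^{\mathrm T}$ and $\mathbf S=\mathbf V\hat{\mathbf V}^{\mathrm T}$. Then

$$
\|\mathbf H-\mathbf Q\mathbf T^{[\ell]}\mathbf S^{\mathrm H}\|=\max_i|\sigma_i-\hat\sigma_i|,\tag{5}
$$

which provides a stopping rule.

The IGMD is the constant term of this algorithm. Let $\pi_k=\prod_ix_{k,i}$. A triangular matrix with positive diagonal, whose leading blocks have the singular values $x_{k,i}$, has diagonal entries $r_k=\pi_k/\pi_{k-1}$. At $s=0$, (3) gives $\pi_k\leftarrow\sqrt{\pi_{k-1}\pi_{k+1}}$. Hence stage $k$ replaces both $r_k$ and $r_{k+1}$ by $\sqrt{r_kr_{k+1}}$, which is the IGMD-GM stage of [7].

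The following results are proved in Section III.

**Theorem 1.** *Let $\mathbf H$ have distinct nonzero singular values $\sigma_1,\dots,\sigma_K$, and let $L=0$.*

1. *From every admissible initialization, $\mathbf T^{[\ell]}$ converges to a real upper triangular Toeplitz matrix $\mathbf T$ with these singular values and with diagonal $\bar\sigma$.*
2. *Both $\|\mathbf T^{[\ell]}-\mathbf T\|$ and the error (5) are $O(\ell^{-\gamma})$ for some $\gamma>0$.*
3. *For $(\sigma_1,\dots,\sigma_K)$ outside a set of Lebesgue measure zero, both errors decay geometrically from every admissible initialization.*

*The constants may depend on the singular values and the initialization.*

In particular, convergence is geometric with probability one under i.i.d. Rayleigh fading.

**Corollary 1.** *Every nonzero matrix has a Toeplitz GMD. Applied to slightly perturbed singular values, the algorithm reaches any prescribed positive accuracy in (5) after finitely many iterations.*

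**Theorem 2.** *Let $1\le d\le K$ and $L=K-d$. Suppose that $\sigma_1>\cdots>\sigma_K>0$ and $\sigma'_1>\cdots>\sigma'_L$ strictly $d$-interlace, that is,*

$$
\sigma_i>\sigma'_i>\sigma_{i+d},\qquad 1\le i\le L.\tag{6}
$$

*Then there is a real, geometrically decaying sequence $(h_j)_{j\ge0}$ such that the Hankel matrices $[h_{p+n}]_{p,n\ge0}$ and $[h_{p+n+d}]_{p,n\ge0}$ have nonzero singular values $(\sigma_i)$ and $(\sigma'_i)$, respectively.*

The weak form of (6) is necessary, because the second matrix is the first with $d$ rows deleted. The case $d=1$ is the finite-rank form of the existence result in [14].

## III. Convergence Analysis

The algorithm commutes with scaling. In the proof of Proposition 2 we may therefore assume $\sigma_1=1/2$, so that any two zeros of the polynomials $E_k,O_k$ are at distance at most $1$.

When stage $k$ is discussed, the subscripts $\pm$ refer to rows $k\pm1$. We write $a_j=x_{k+1,j}$ and $c_j=x_{k-1,j}$, and $b_i$ for the new entries of row $k$.

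### A. Each stage increases a potential

On the real line, the zeros of $E_k$ and $O_k$ alternate, and the largest belongs to $E_k$. With $\lambda_j=\varepsilon_jx_{k,j}$, it follows that

$$
\frac{O_k(s)}{E_k(s)}=1+\sum_{j=1}^k\frac{\mu_j}{s-\lambda_j},\qquad
\mu_j=\frac{O_k(\lambda_j)}{E_k'(\lambda_j)}>0,\qquad
\sum_j\mu_j=2\tau_k\le2\sigma_1 .
$$

Put $m_k=E_k/O_k$. Then $m_k'=W_k/O_k^2$, where

$$
W_k=E_k'O_k-E_kO_k'=\sum_{j=1}^k\mu_j\left(\frac{E_k(s)}{s-\lambda_j}\right)^2.\tag{7}
$$

Thus $W_k>0$ on the real line for $k\ge1$, while $W_0=0$. We also have

$$
m_k(s)=\prod_{j=1}^k\left(\frac{s-x_{k,j}}{s+x_{k,j}}\right)^{\varepsilon_j}.\tag{8}
$$

In the coordinates $y_{k,i}=\log x_{k,i}$, $L<k<K$, the admissible arrays form a bounded open convex set $\mathbb A$. Define

$$
F(\mathbf y)=\sum_{k=L}^{K-1}\sum_{i=1}^{k}\sum_{j=1}^{k+1}\varepsilon_i\varepsilon_j\,
G\!\left(\log\frac{x_{k+1,j}}{x_{k,i}}\right),\qquad
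G(u)=-\int_0^u\log\left|\tanh\frac v2\right|dv.
$$

No argument of $G$ vanishes on $\mathbb A$, so $F$ is real analytic there.

**Proposition 1.** *Let the array be admissible. Then $P$ has exactly one zero $b_i$ in each interval*

$$
I_i=\big(\max(a_{i+1},c_i),\ \min(a_i,c_{i-1})\big),\qquad 1\le i\le k,
$$

*where $c_0=\infty$ and $c_k=0$. After stage $k$ the array is admissible and $P=E_kO_k$. The new row is the unique maximizer of $F$ over row $k$.*

*Proof:* Row $k$ satisfies (2) exactly when $x_{k,i}\in I_i$ for all $i$. The intervals are therefore nonempty, and they are disjoint.

By (8), $m_+$ has sign $-\varepsilon_i$ on $I_i$ and $m_-$ has sign $\varepsilon_i$. Hence $g_i=\varepsilon_i\log|m_+/m_-|$ satisfies

$$
g_i'=-\frac{m_+'}{|m_+|}-\frac{m_-'}{|m_-|}<0\quad\text{on }I_i.\tag{9}
$$

Again by (8), $g_i$ tends to $+\infty$ at the lower end of $I_i$ and to $-\infty$ at the upper end. So it has one zero $b_i$. This is the only point of $I_i$ at which $m_+=-m_-$, and

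$$
2P=O_+O_-(m_++m_-).\tag{10}
$$

Since $O_j(s)=(-1)^jE_j(-s)$, the polynomial $P$ is even. It is monic of degree $2k$, so $P=\prod_i(s^2-b_i^2)$.

Finally, differentiating $F$ and using (8) gives

$$
\partial F/\partial y_{k,i}=g_i(x_{k,i}).\tag{11}
$$

By (9), as a function of row $k$, $F$ is a sum of strictly concave functions of the separate variables $y_{k,i}$. Their maxima are at $\log b_i$. ∎

### B. The iterates stay away from the boundary

Monotonicity of $F$ does not by itself prevent entries from merging in the limit. The next proposition excludes this.

**Proposition 2.** *All arrays produced from a given admissible initialization lie in one compact subset of $\mathbb A$.*

*Proof:* Let $\rho_k=|\mathrm{Res}(E_k,O_k)|\in(0,1]$.

*Step 1: a resultant inequality.* We claim that, immediately after stage $k$,

$$
\rho_k^2\ge4^{1-k}\rho_{k-1}\rho_{k+1}.\tag{12}
$$

Let $z$ range over the $2k$ zeros $\pm b_i$ of $P$. None is a zero of $O_+O_-$. Differentiating (10) and discarding the nonnegative term $m_-'$ gives

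$$
2|P'(z)|\ge W_+(z)\,\frac{|O_-(z)|}{|O_+(z)|}.\tag{13}
$$

We multiply (13) over $z$ and treat the three resulting products in turn.

First, let $D$ be the product of the pairwise distances between the zeros of $E_k$. The same product for $O_k$ is also $D$. Since $P=E_kO_k$,

$$
\prod_z2|P'(z)|=4^kD^4\rho_k^2.\tag{14}
$$

Second, $P=O_+E_-/2$ at the zeros of $O_-$, and $P=E_+O_-/2$ at the zeros of $O_+$. Therefore

$$
\prod_z|O_\pm(z)|=|\mathrm{Res}(P,O_\pm)|=2^{-(k\pm1)}\rho_\pm\,|\mathrm{Res}(O_+,O_-)|.
$$

These products are nonzero, and so

$$
\prod_z\frac{|O_-(z)|}{|O_+(z)|}=\frac{4\rho_-}{\rho_+}.\tag{15}
$$

Third, apply (7) to row $k+1$. It reads $W_+(s)=\|\boldsymbol\psi(s)\|^2$, where $\psi_j(s)=\sqrt{\mu_j}\,E_+(s)/(s-\lambda_j)$. The $k+1$ components are polynomials of degree $k$. Hence $\det[\boldsymbol\psi(s_1),\dots,\boldsymbol\psi(s_{k+1})]$ is a constant multiple of the Vandermonde determinant. Evaluating at $s_j=\lambda_j$ identifies the constant:

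$$
\det[\boldsymbol\psi(s_1),\dots,\boldsymbol\psi(s_{k+1})]^2=\rho_+\prod_{p<n}(s_p-s_n)^2 .
$$

By Hadamard's inequality, the left side is at most $\prod_pW_+(s_p)$. Divide by $s_{k+1}^{2k}$ and let $s_{k+1}\to\infty$. Since $\sum_j\mu_j\le1$,

$$
\prod_{p=1}^kW_+(s_p)\ge\rho_+\prod_{p<n\le k}(s_p-s_n)^2 .
$$

Applying this once to the zeros of $E_k$ and once to those of $O_k$ gives

$$
\prod_zW_+(z)\ge\rho_+^2D^4.\tag{16}
$$

Combining (13)–(16) and cancelling $D^4$ proves (12).

*Step 2: separation within a row.* Let $M$ be the largest initial value of $-\log\rho_k$, and put $B_k=M+Kk(K-k)$. Then $B_k=\frac12(B_{k-1}+B_{k+1})+K$. By (12), every stage preserves the inequalities $-\log\rho_k\le B_k$. Thus, at all times,

$$
\rho_k\ge\delta:=e^{-M-K^3}.
$$

Each factor of $\rho_k$ is at most $1$, and the distance between two adjacent zeros of $E_kO_k$ is one of these factors. So the zeros of $E_kO_k$ are always at least $\delta$ apart.

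*Step 3: separation between rows.* Write $\asymp$ for equality up to positive factors bounded above and below in terms of $\delta$ and $K$. After stage $k$, put

$$
\alpha=a_i-b_i,\qquad \beta=b_i-a_{i+1},\qquad \alpha'=b_i-c_i,\qquad \beta'=c_{i-1}-b_i .
$$

A difference involving the nonexistent entry $c_0$ or $c_k$ is replaced by $1$.

In the equation $|m_+(b_i)|=|m_-(b_i)|$, all other linear factors from (8) have modulus in $[\delta,1]$. Therefore $\alpha/\beta\asymp\alpha'/\beta'$. Both $\alpha+\beta$ and $\alpha'+\beta'$ lie in $[\delta,2]$, so

$$
\alpha\asymp\alpha',\qquad\beta\asymp\beta'.\tag{17}
$$

Call the entries with a fixed value of $i$, or with a fixed value of $k-i$, a *chain*. Call the distance between consecutive entries of a chain a *link*. Conditions (2) say exactly that no link closes.

By (17), there is an $\eta\in(0,1)$ with the following two properties.

- If an updated entry lies between two links of a chain, their sum is unchanged, and each becomes at least $\eta$ times that sum.
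- If the updated entry ends the chain, its one link becomes at least $\eta$.

A chain that reaches row $L$ has a fixed positive total length. Every other chain ends in a row that is updated. Each link changes at most twice per iteration. So there is a $\kappa>0$ such that, after every iteration, every chain with links has a link of length at least $\kappa$.

If a link has length at least $\kappa'$ after one iteration, then it and its neighbors have length at least $\eta^3\kappa'$ after the next. Consequently all links are at least $\eta^{3K}\kappa$ after every iteration $\ell>K$. Within an iteration, a link retains at least the fraction $\eta^2$ of its length. The finitely many earlier arrays are admissible, which completes the proof. ∎

### C. Convergence to a fixed point

We use two standard facts.

- *Łojasiewicz inequality* (see [17]). If $F$ is real analytic near $\mathbf y^*$, then $|F(\mathbf y)-F(\mathbf y^*)|^\theta\le C\|\nabla F(\mathbf y)\|$ near $\mathbf y^*$, for some $C$ and some $\theta\in[\frac12,1)$. At a critical point with nonsingular Hessian, one may take $\theta=\frac12$.
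- *Parametric transversality* [18]. If $0$ is a regular value of a smooth map of $(\mathbf y,\boldsymbol\sigma)$, then for almost every $\boldsymbol\sigma$ it is a regular value of the map of $\mathbf y$ alone.

The finite-length argument below follows [17].

**Proposition 3.** *The arrays $\mathbf y^{[\ell]}$ converge to an admissible array satisfying*

$$
2E_kO_k=E_{k+1}O_{k-1}+O_{k+1}E_{k-1},\qquad L<k<K.\tag{18}
$$

*The error is $O(\ell^{-\gamma})$ for some $\gamma>0$. For each fixed row $L$ and almost every compatible row $K$, it decays geometrically from every admissible initialization.*

*Proof:* By Proposition 2, all iterates lie in a compact convex subset of $\mathbb A$. On this set $\nabla F$ is Lipschitz. By (9) and (11), the derivatives $\partial^2F/\partial y_{k,i}^2$ are bounded above by a negative constant there.

Put $\nu_\ell=\|\mathbf y^{[\ell+1]}-\mathbf y^{[\ell]}\|$. Stage $k$ maximizes $F$ over row $k$ and makes the corresponding part of the gradient vanish. Hence, for positive constants $c$ and $C$,

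$$
F(\mathbf y^{[\ell+1]})-F(\mathbf y^{[\ell]})\ge c\,\nu_\ell^2,\qquad
\|\nabla F(\mathbf y^{[\ell]})\|\le C\nu_\ell.\tag{19}
$$

Let $\mathbf y^*\in\mathbb A$ be a cluster point. Then $e_\ell=F(\mathbf y^*)-F(\mathbf y^{[\ell]})$ decreases to $0$. By (19), $\nu_\ell\to0$ and $\nabla F(\mathbf y^*)=0$. By (11) and Proposition 1, $\mathbf y^*$ satisfies (18).

If some $e_\ell=0$, the sequence is eventually constant. Otherwise, whenever $\mathbf y^{[\ell]}$ lies in a suitable ball around $\mathbf y^*$, we have $e_\ell^\theta\le C_1\nu_\ell$, and so

$$
e_\ell^{1-\theta}-e_{\ell+1}^{1-\theta}\ge(1-\theta)e_\ell^{-\theta}(e_\ell-e_{\ell+1})\ge c_1\nu_\ell .
$$

The distance travelled from time $\ell$ until leaving the ball is therefore at most $e_\ell^{1-\theta}/c_1$. Once the sequence is close enough to $\mathbf y^*$, it never leaves the ball. It then converges, with $\|\mathbf y^{[\ell]}-\mathbf y^*\|\le e_\ell^{1-\theta}/c_1$.

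Moreover, $e_\ell-e_{\ell+1}\ge c_2e_\ell^{2\theta}$. For $\theta=\frac12$ this gives geometric decay. For $\theta>\frac12$ it gives $e_{\ell+1}^{1-2\theta}-e_\ell^{1-2\theta}\ge(2\theta-1)c_2$, and hence decay like a power of $\ell$.

Now let row $K$ vary as well. The components of $\nabla F$ in row $k$ do not depend on rows above $k+1$. Their derivatives with respect to row $k+1$ are

$$
\frac{\partial^2F}{\partial y_{k,i}\,\partial\log a_j}
=\varepsilon_i\varepsilon_j\frac{2a_jx_{k,i}}{a_j^2-x_{k,i}^2}.
$$

This is a $k\times(k+1)$ Cauchy matrix with nonzero row and column scalings, so it has rank $k$. By block triangularity, the full derivative of $\nabla F$ is surjective. Transversality shows that, for almost every row $K$, all critical points of $F$ in $\mathbb A$ have nonsingular Hessian. For such a row, $\theta=\frac12$. ∎

### D. Fixed points come from Hankel matrices

Let $(t_j)_{j<K}$ be a real sequence that decays geometrically as $j\to-\infty$. For $k\le K$, define

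$$
\boldsymbol\Gamma_k=[t_{k-1-p-n}]_{p,n\ge0}.
$$

**Proposition 4.** *If an admissible array satisfies (18), there is such a sequence for which the nonzero eigenvalues of $\boldsymbol\Gamma_k$ are $\varepsilon_ix_{k,i}$, $1\le i\le k$, for every $L\le k\le K$. If $L=0$, then $t_j=0$ for $j<0$ and the other terms are given by (4).*

*Proof:* *Step 1: the two lowest rows.* This step is the contraction construction of [13], [14]. Denote the entries of rows $L+1$ and $L$ by $a_j$ and $b_i$. Let $\boldsymbol\Lambda=\mathrm{diag}\{\varepsilon_ja_j\}$, and define a real vector $\mathbf u$ by

$$
u_j^2=\frac{a_j^2\prod_i(a_j^2-b_i^2)}{\prod_{n\ne j}(a_j^2-a_n^2)}.
$$

These numbers are positive by (2). Partial fractions show that $\boldsymbol\Lambda^2-\mathbf u\mathbf u^{\mathrm T}$ has the eigenvalues $b_i^2$ and $0$. Let $\boldsymbol\Lambda'$ be its symmetric square root with eigenvalues $\varepsilon_ib_i$ and $0$. With $\mathbf Z=\boldsymbol\Lambda'\boldsymbol\Lambda^{-1}$ and $\mathbf w=\boldsymbol\Lambda^{-1}\mathbf u$, we have

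$$
\mathbf Z^{\mathrm T}\mathbf Z=\mathbf I-\mathbf w\mathbf w^{\mathrm T},\qquad
\mathbf Z\boldsymbol\Lambda=\boldsymbol\Lambda\mathbf Z^{\mathrm T}=\boldsymbol\Lambda'.
$$

Suppose $\mathbf Z\mathbf v=\omega\mathbf v$ with $|\omega|=1$. The first identity gives $\mathbf w^{\mathrm T}\mathbf v=0$ and $\mathbf Z^{\mathrm T}\mathbf v=\omega^{-1}\mathbf v$. The second then gives $\mathbf Z\boldsymbol\Lambda\mathbf v=\omega^{-1}\boldsymbol\Lambda\mathbf v$. Repeating the argument, $\mathbf w^{\mathrm T}\boldsymbol\Lambda^j\mathbf v=0$ for all $j$. The diagonal entries of $\boldsymbol\Lambda$ are distinct and $\mathbf w$ has no zero entry, so $\mathbf v=\mathbf 0$.

Thus the contraction $\mathbf Z$ has spectral radius below $1$. The matrix $\mathbf X$ with rows $\mathbf w^{\mathrm T}\mathbf Z^p$, $p\ge0$, satisfies $\mathbf X^{\mathrm T}\mathbf X=\mathbf I$ by telescoping. Set $t_{L-j}=\mathbf w^{\mathrm T}\mathbf Z^j\boldsymbol\Lambda\mathbf w$ for $j\ge0$. Then

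$$
\boldsymbol\Gamma_{L+1}=\mathbf X\boldsymbol\Lambda\mathbf X^{\mathrm T},\qquad
\boldsymbol\Gamma_L=\mathbf X\boldsymbol\Lambda'\mathbf X^{\mathrm T}
$$

have the required eigenvalues. If $L=0$, then $\mathbf Z=0$, so $t_0=x_{1,1}$ and $t_j=0$ for $j<0$.

*Step 2: a determinant identity.* Suppose that $\boldsymbol\Gamma_{k-1}$ and $\boldsymbol\Gamma_k$ have the required eigenvalues, where $L<k<K$. Choose $t_k=\tau_{k+1}-\tau_{k-1}$, so that $\mathrm{tr}\,\boldsymbol\Gamma_{k+1}=\tau_{k+1}$.

Deleting the first row of $\boldsymbol\Gamma_{k+1}$ leaves $\boldsymbol\Gamma_k$. Hence $\boldsymbol\Gamma_{k+1}$ has rank at most $k+1$, and deleting the first row and column of $\boldsymbol\Gamma_{k+1}^2$ leaves $\boldsymbol\Gamma_k^2$. Deleting the first row and column of $\boldsymbol\Gamma_{k+1}$ itself leaves $\boldsymbol\Gamma_{k-1}$.

Put $\Phi_j(s)=\det(\mathbf I-\boldsymbol\Gamma_j/s)$. For large $s$, apply Cramer's rule to the upper left entry of

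$$
(\mathbf I-\boldsymbol\Gamma_{k+1}/s)^{-1}+(\mathbf I+\boldsymbol\Gamma_{k+1}/s)^{-1}
=2(\mathbf I-\boldsymbol\Gamma_{k+1}^2/s^2)^{-1}.
$$

Clearing denominators gives

$$
\Phi_{k+1}(s)\Phi_{k-1}(-s)+\Phi_{k+1}(-s)\Phi_{k-1}(s)=2\Phi_k(s)\Phi_k(-s).\tag{20}
$$

This is a Hankel counterpart of the even–odd relations for symmetric Toeplitz matrices [10].

*Step 3: identification of the next row.* Let $Y=s^{k+1}\Phi_{k+1}-E_{k+1}$ and $\tilde Y(s)=(-1)^{k+1}Y(-s)$. Both polynomials defining $Y$ are monic of degree $k+1$, and their zeros have the same sum. So $\deg Y\le k-1$.

Multiplying (20) by $s^{2k}$ and subtracting (18) gives

$$
YO_{k-1}+\tilde YE_{k-1}=0 .
$$

Since $E_{k-1}$ and $O_{k-1}$ are coprime, $Y=\xi E_{k-1}$ for a constant $\xi$. Then $\tilde Y=\xi O_{k-1}$, and the last equation forces $\xi=0$. Thus $\boldsymbol\Gamma_{k+1}$ has the required eigenvalues, and induction on $k$ completes the proof. ∎

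### E. Proofs of the main results

*Proof of Theorem 1:* Apply Proposition 4 to the limit array of Proposition 3. Since $t_j=0$ for $j<0$, the matrix $\boldsymbol\Gamma_K$ is $\mathbf T$ with its columns reversed, bordered by zeros. So $\mathbf T$ has the singular values $\sigma_i$. Also $t_0=x_{1,1}>0$ and $t_0^K=\prod_i\sigma_i$, so $t_0=\bar\sigma$.

The taps (4) are linear in the array, so the rates of Proposition 3 carry over to $\mathbf T^{[\ell]}$. By Weyl's perturbation inequality, the error (5) is at most $\|\mathbf T^{[\ell]}-\mathbf T\|$. ∎

*Proof of Corollary 1:* Approximate the nonzero singular values by lists of distinct positive numbers. The Toeplitz matrices from Theorem 1 are bounded in norm. A subsequence converges to a real upper triangular Toeplitz matrix with the given singular values and diagonal $\bar\sigma$. The construction preceding (5) then gives (1).

For accuracy $\epsilon$, use a distinct list within $\epsilon/2$ of the given one, and stop when the singular values of $\mathbf T^{[\ell]}$ are within $\epsilon/2$ of that list. ∎

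*Proof of Theorem 2:* Place $(\sigma_i)$ in row $K$ and $(\sigma_i')$ in row $L$. The inequalities (2) can force $x_{k,i}>x_{k',i'}$ only if $i'\ge i$ and $k'-i'\le k-i$. By (6) and the ordering of the two lists, the prescribed entries respect every such relation.

The remaining entries can therefore be chosen one at a time. Each is placed strictly between the already chosen entries that must lie below it and those that must lie above it. This gives an admissible initialization.

Apply Propositions 3 and 4, and set $h_j=t_{K-1-j}$. The two Hankel matrices of the theorem are $\boldsymbol\Gamma_K$ and $\boldsymbol\Gamma_L$. ∎

## IV. Example and Transceiver Structure

Let $K=3$ and $(\sigma_1,\sigma_2,\sigma_3)=(4,2,1)$. Stage 1 sets $x_{1,1}=\sqrt{x_{2,1}x_{2,2}}$. Stage 2 takes the positive zeros of

$$
s^4-(6+3x_{1,1})s^2+8x_{1,1}.
$$

Starting with row 2 equal to $(3,1.5)$, the taps are as follows.

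| $\ell$ | $t_0$ | $t_1$ | $t_2$ |
|---|---|---|---|
| 1 | 2.121 | 2.031 | 0.879 |
| 2 | 2.030 | 2.007 | 0.970 |
| 3 | 2.007 | 2.002 | 0.993 |
| limit | 2 | 2 | 1 |

The limit matrix with its columns reversed has characteristic polynomial $(s-4)(s+2)(s-1)$, as Proposition 4 predicts.

For a general channel, precode the symbols $s_1,\dots,s_K$ by $\mathbf S$ and filter the received vector by $\mathbf Q^{\mathrm H}$. With white channel noise, the $k$th output is

$$
\bar\sigma s_k+\sum_{j=1}^{K-k}t_js_{k+j}+z_k,
$$

where $z_k$ is again white. Read in decoding order, this is a scalar causal intersymbol-interference channel started from rest. One shift register with $K-1$ fixed real taps cancels the interference for all streams, whereas a general triangular factor has $K(K-1)/2$ feedback coefficients. The subchannel gains are those of the ordinary GMD.

## V. Conclusion

Averaging polynomials in place of diagonal entries turns the IGMD into an algorithm for a GMD with a real Toeplitz factor. For distinct singular values it converges from every admissible initialization, and for almost every list it converges geometrically. Holding a second row fixed gives a two-spectra theorem for finite-rank real Hankel matrices at any lag, under strict interlacing.

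The analysis assumes that the zeros in each stage are computed exactly. It does not show that the limit is independent of the initialization, and it gives no bound on the number of iterations that is polynomial in $K$.
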